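# Matching with an Instrument: Root-N Estimation of the Average Treatment Effect without Smoothing Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ai, Huang and Zhang (2018) estimated the average treatment effect with a binary instrument by a weighting procedure that needs two diverging sieve dimensions. When every confounder is observed, matching avoids such parameters. This paper asks whether their model also admits a matching estimator. We show that a fixed number of matches cannot work, but a random number can. Each unit collects pairs of neighbors, one from each instrument arm, until the encouraged arm contains $M$ more treated units than the other. The resulting local Wald ratios are then averaged. Already for $M=1$ the average is root-$N$ consistent and asymptotically normal, although no unknown function is estimated consistently. Its asymptotic variance exceeds the efficiency bound by at most a factor that does not depend on the strength of the instrument. The bound is attained when $M$ grows arbitrarily slowly. With one or two covariates, the smoothness required is the least under which any estimator is root-$N$ consistent, apart from a boundary case. We also treat a first stage of unknown sign, higher dimensions, variance estimation and weak randomized instruments.

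## 1 Introduction

When all confounders are measured, the average treatment effect (ATE) can be estimated by weighting, regression or matching. Matching is special because it needs no consistent estimate of any function. With a scalar covariate, one match per unit gives a root-$N$ consistent estimator (Abadie and Imbens, 2006). Later work added bias corrections (Abadie and Imbens, 2011; Holzmann and Meister, 2024) and obtained efficiency from a growing number of matches (Lin, Ding and Han, 2023). Viel, Truquet and Yamane (2025) proved efficiency without correction in dimensions up to three, for twice differentiable regressions and Lipschitz covariate densities.

When some confounders are unmeasured, Wang and Tchetgen Tchetgen (2018) gave conditions under which the ATE is the mean of the conditional Wald ratio. Their estimators use parametric working models. Ai, Huang and Zhang (2018) replaced these models by sieve calibration weights, and cross-fitted estimators are reviewed by Levis, Kennedy and Keele (2024). All of these methods estimate unknown functions consistently. Matching has been combined with instruments (Frölich, 2007; Baiocchi et al., 2010; Kang et al., 2016), but the target there is a ratio of averages, such as the complier effect. Juergens (2026) uses nearest neighbors for the conditional ratio at a point. We know of no matching estimator of the average of the ratios.

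The obstacle is that a Wald ratio based on a few neighbors is biased and often undefined, and averaging does not remove the bias. This paper overcomes it by fixing the denominator of the ratio and letting the number of neighbors be random. The device of stopping when a denominator reaches a prescribed level comes from sequential analysis (Haldane, 1945; Lai and Siegmund, 1983). A different unbiased instrumental variable estimator, for a Gaussian model and with infinite variance, is due to Andrews and Armstrong (2017). Our problem is to control $N$ overlapping stopped searches in one sample whose conditional law changes from unit to unit. We borrow the use of ordered data from Lewbel and Schennach (2007), the martingale view of matching from Abadie and Imbens (2012), and an inequality from Young (1936).

Section 2 sets out the model. Section 3 constructs the estimator and states its large sample properties. Section 4 estimates its variance. Section 5 discusses the choice of $M$ and weak instruments, and Section 6 concludes. Proofs are in the Appendix.

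## 2 Basic Framework

We observe $N$ independent copies of $(X,Z,D,Y)$. The covariate $X$ takes values in a Borel set $\mathcal X\subset[0,1]^r$ and may have any distribution. The instrument $Z$ and the treatment $D$ are binary, and $Y=Y(D)$. Let $U$ denote the unmeasured confounders.

**Assumption 2.1.** The instrument has no direct effect on the outcome, $(Y(0),Y(1))\perp(D,Z)\mid(X,U)$, and $Z\perp U\mid X$.

**Assumption 2.2.** Either $\mathbb E[D|Z=1,X,U]-\mathbb E[D|Z=0,X,U]$ or $\mathbb E[Y(1)-Y(0)|X,U]$ is free of $U$.

Write $f_z(x)=\mathbb P(Z=z|X=x)$, $p_z^D(x)=\mathbb E[D|Z=z,X=x]$ and $p_z^Y(x)=\mathbb E[Y|Z=z,X=x]$. Put
$$\delta^D=p_1^D-p_0^D,\qquad \delta=\frac{p_1^Y-p_0^Y}{\delta^D},\qquad \nu=p_0^Y-\delta\,p_0^D .$$
Wang and Tchetgen Tchetgen (2018) showed that if these assumptions hold and $\delta^D(X)\neq0$, then the ATE equals $\tau=\mathbb E[\delta(X)]$. We use the two assumptions only through this formula.

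By the definitions,
$$Y=\nu(X)+\delta(X)D+\epsilon,\qquad \mathbb E[\epsilon|Z,X]=0. \tag{2.1}$$
Let $s=2Z-1$ and $\sigma_z^2(x)=\mathbb E[\epsilon^2|Z=z,X=x]$. The efficient influence function derived by the same authors is
$$\varphi_{eff}=w^*s\,\epsilon+\delta(X)-\tau,\qquad w^*=\frac1{f_Z(X)\,\delta^D(X)} .$$
Its variance is
$$V_{eff}=\operatorname{Var}\delta(X)+\mathbb E[v(X)],\qquad v=\sum_{z=0}^1\frac{\sigma_z^2}{f_z\,(\delta^D)^2}.$$
Ai, Huang and Zhang (2018) start from $\tau=\mathbb E[w^*sY]$ and estimate the two factors of $w^*$. We shall replace $w^*$ by a count.

## 3 Point Estimation

Fix an injective Borel map $\phi:\mathcal X\to[0,1]$. Number the units so that $\phi(X_1)\le\dots\le\phi(X_N)$, keeping tied units in their original order.

For $r=1$ take $\phi(x)=x$. For $r>1$ take the first time at which the Hilbert curve visits $x$, a way of sorting also used by Gerber and Chopin (2015). In both cases
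$$\|x-x'\|\le C_r|\phi(x)-\phi(x')|^{1/r}. \tag{3.1}$$

For unit $i$, let $j_z(i,1)<j_z(i,2)<\cdots$ list the units $j\ge i$ with $Z_j=z$. We call $(j_1(i,l),j_0(i,l))$ the $l$-th pair of unit $i$.

### 3.1 Failure of a Fixed Number of Matches

One might compute a regularized Wald ratio from the first $k$ pairs of each unit and average it. One might also divide one matching estimator by another. No construction of either kind is consistent.

**Proposition 3.1.** *For every $k$ there are two laws with binary outcomes that satisfy Assumptions 2.1–2.2 and 3.2–3.5 below, have different values of $\tau$, and have the following property. For every function $\psi$ of the values of $(D,Y)$ in the first $k$ pairs of a unit, the sample average of $\psi$ has the same probability limit under both laws.*

### 3.2 Estimation of $\delta(X)$ and $\tau$

Suppose for now that $\delta^D>0$, and fix an integer $M\ge1$. Define
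$$S_{in}=\sum_{l=1}^n\{D_{j_1(i,l)}-D_{j_0(i,l)}\},\qquad T_i=\min\{n:S_{in}=M\}.$$
If the pairs run out first, let $T_i$ be the number of available pairs. The estimator is
$$\hat\delta_i=\frac1M\sum_{l=1}^{T_i}\{Y_{j_1(i,l)}-Y_{j_0(i,l)}\},\qquad \hat\tau=\frac1N\sum_{i=1}^N\hat\delta_i .$$
The walk $S_{in}$ has steps in $\{-1,0,1\}$, so it cannot jump over $M$. A completed search therefore returns the Wald ratio of the matched units. When $D=Z$ we have $T_i=M$, and the method is ordinary matching with $M$ neighbors on one side.

To see why the bias disappears, consider the *stationary model at $x$*. This is a doubly infinite independent sequence drawn from the law of $(Z,D,Y)$ given $X=x$. Denote its expectation by $\mathbb E_x$. Wald's identities and (2.1) give
$$\mathbb E_xT_i=\frac M{\delta^D(x)},\qquad \mathbb E_x\hat\delta_i=\delta(x),\qquad \operatorname{Var}_x\hat\delta_i=\frac{\sigma_0^2(x)+\sigma_1^2(x)}{M\,\delta^D(x)} .$$

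Let $I_{ij}$ indicate that unit $j$ belongs to one of the first $T_i$ pairs of unit $i$. Then
$$\hat\tau=\frac1N\sum_{j=1}^Nw_js_jY_j,\qquad w_j=\frac1M\sum_iI_{ij}.$$
For fixed $M$, the weight $w_j$ does not converge to $w_j^*$. It has the right mean, however, and it does not depend on unit $j$'s own treatment or outcome.

### 3.3 Large Sample Properties

For $\alpha\in(0,1]$, define the variation
$$[g]_\alpha=\sup\Big(\sum_l|g(x_{l+1})-g(x_l)|^{1/\alpha}\Big)^{\alpha},$$
where the supremum is over finite sequences along which $\phi$ increases. We use the same notation for a sequence of numbers, with the supremum taken over subsequences.

**Assumption 3.2.** $f_0,f_1\ge\eta$ and $\delta^D\ge c$ for some $\eta,c>0$.

**Assumption 3.3.** $\mathbb E[Y^4|Z,X]$ is bounded.

**Assumption 3.4.** $[f_1]_\alpha$, $[p_0^D]_\alpha$ and $[p_1^D]_\alpha$ are finite for some $\alpha\in(0,1]$.

**Assumption 3.5.** $[\delta]_\beta$ and $[\nu]_\beta$ are finite for some $\beta\in(0,1]$.

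**Assumption 3.6.** $M=N^{o(1)}$.

Assumption 3.2 requires overlap and relevance. Its sign restriction is removed in Section 3.4. Assumptions 3.4 and 3.5 allow jumps when $r=1$. By (3.1), they hold with $\alpha=t_1/r$ and $\beta=t_2/r$ if the two groups of functions are Hölder continuous with exponents $t_1,t_2\le1$. Assumption 3.6 covers both $M=1$ and powers of $\log N$.

The cost of using a fixed $M$ is measured by
$$\Lambda_M(x)=\lim_{n\to\infty}\frac1n\mathbb E_x\Big[\Big\{\sum_{j=1}^n(w_j-w_j^*)s_j\epsilon_j\Big\}^2\Big],\qquad V_M=V_{eff}+\mathbb E[\Lambda_M(X)].$$
The proof of the next theorem shows that the limit exists.

**Theorem 3.7.** *Under Assumptions 3.2–3.6:*

1. *$\mathbb E[(\hat\tau-\tau)^2]\le CN^{-1}+N^{-2(\alpha+\beta)+o(1)}$, uniformly over laws that satisfy the assumptions with common constants.*

2. *If $\alpha+\beta>1/2$ and $M\ge 1$ is fixed, then $\sqrt N(\hat\tau-\tau)\xrightarrow{d}N(0,V_M)$. Moreover,*
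$$V_{eff}\le V_M\le\min\Big\{\frac4\eta-3,\ 1+\frac{C_\eta}{cM}\Big\}V_{eff}, \tag{3.2}$$
*where $C_\eta$ depends only on $\eta$.*

3. *If $\alpha+\beta>1/2$ and $M\to\infty$, then $\sqrt N(\hat\tau-\tau)=N^{-1/2}\sum_j\varphi_{eff,j}+o_p(1)$. In particular, $\hat\tau$ attains the bound $V_{eff}$.*

For Hölder classes with $t_1,t_2\le 1$, the condition in parts 2 and 3 is $t_1+t_2>r/2$. If $r\le2$, lowering larger exponents to one does not affect this inequality, so all exponents are covered.

The threshold cannot be lowered. The submodel $D=Z$, $Y(0)=0$ is the missing data model. There Robins et al. (2009) proved the minimax lower bound $N^{-2t/(2t+r)}$ for $t=t_1+t_2<r/2$.

For comparison, the rate conditions of Ai, Huang and Zhang (2018) allow $o(N^{1/5})$ basis functions and ask for an approximation error of $o(N^{-1/2})$. Over Hölder classes this requires smoothness above $5r/2$. The usual product condition for cross-fitting, evaluated at optimal regression rates, is $t_1t_2>r^2/4$.

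### 3.4 Unknown Sign and Higher Dimensions

The identification result allows $\delta^D$ to have different signs in different regions. To cover this case, let $L=M+\lceil\log^2N\rceil$ and follow $S_{in}$ until it first reaches $L$ or $-L$. Let $\hat\delta_i$ be the Wald ratio at the first visit to $M$ in the former case, and at the first visit to $-M$ in the latter. Put $\hat\delta_i=0$ if neither level is reached.

**Theorem 3.8.** *Replace $\delta^D\ge c$ by $|\delta^D|\ge c$ in Assumption 3.2. Then parts 2 and 3 of Theorem 3.7 hold for the modified estimator. Here $V_M$ is computed after exchanging the labels of the instrument wherever $\delta^D<0$.*

When $\alpha+\beta\le1/2$, a regression correction in the manner of Abadie and Imbens (2011) can be used. Before sorting, split the sample into halves, and obtain estimates $\tilde\delta,\tilde\nu$ from one half. On the other half, compute the weights $w_j$ and the average of
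$$\tilde\delta(X_j)+w_js_j\{Y_j-\tilde\nu(X_j)-\tilde\delta(X_j)D_j\}.$$
Exchange the halves and average the two results.

**Theorem 3.9.** *Let Assumptions 3.2–3.4 and 3.6 hold. Suppose that the errors of $\tilde\delta$ and $\tilde\nu$, in $L^2$ of the law of $X$, are $O_p(N^{-\gamma})$ with $\gamma>0$ and $\alpha+\gamma>1/2$. Then the conclusions of parts 2 and 3 of Theorem 3.7 hold for the corrected estimator.*

## 4 Variance Estimation

The variance can be estimated from the numbers $\hat\delta_i$ alone. Divide the sorted units into $J=\lfloor N/\ell\rfloor$ consecutive batches of length $\ell$, discarding any remainder. Let $\bar\delta_b$ be the mean of $\hat\delta_i$ in batch $b$, and define
$$\hat V=\frac{\ell}{2(J-1)}\sum_{b=1}^{J-1}(\bar\delta_{b+1}-\bar\delta_b)^2+\frac1J\sum_{b=1}^J(\bar\delta_b-\hat\tau)^2 .$$
The first term measures the noise, including the dependence between overlapping searches. The second estimates $\operatorname{Var}\delta(X)$.

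**Theorem 4.1.** *Let Assumptions 3.2–3.6 hold, with $\ell/M\to\infty$ and $\ell=N^{o(1)}$. Then $\hat V\xrightarrow{p}V_M$ if $M$ is fixed, and $\hat V\xrightarrow{p}V_{eff}$ if $M\to\infty$.*

## 5 Selection of $M$ and Weak Instruments

Under the conditions of Theorem 3.7(2), every fixed $M$ gives valid large sample inference. The choice affects only the variance. By (3.2), the loss is at most of order $1/M$, and this order is exact. Indeed, if $D=Z$, the weights depend only on the instruments and $Mw_j$ is negative binomial given $Z_j$, so
$$\Lambda_M=\frac1M\sum_z\sigma_z^2\,\frac{1-f_z}{f_z}.$$

The first bound in (3.2) does not involve $c$. For an instrument assigned by a fair coin it gives $V_1\le5V_{eff}$, however weak the instrument. This is a statement about limits. For the same design we can also give a finite sample guarantee.

Suppose that $f_1\equiv1/2$. Pairing is then unnecessary. Put $A_j=s_j(2D_j-1)$ and $B_j=s_j(2Y_j-1)$. Let $\check T_i$ be the first $j\ge i$ with $A_i+\dots+A_j=1$, or $N$ if there is none. Define
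$$\check\tau=\frac1N\sum_{i=1}^N\sum_{j=i}^{\check T_i}B_j .$$

**Theorem 5.1.** *Suppose that $f_1\equiv1/2$, $\delta^D\ge c>0$, $0\le Y\le1$ and $|\delta|\le1$. Then, for every $N$,*
$$\mathbb E|\check\tau-\tau|\le\frac4{c\sqrt N}+\frac{1+[\delta]_1}{c^2N}.$$
*Conversely, every estimator has worst-case mean absolute error at least an absolute constant times $\min\{1,(c\sqrt N)^{-1}\}$, even among such laws with constant $\delta$.*

Thus, for effects of bounded variation, one rule with no tuning parameter has the optimal order of error for all $c\ge N^{-1/2}$. It does not use $c$, and it needs no regularity of $\delta^D$ or $\nu$.

## 6 Concluding Remarks

The mean of the conditional Wald ratio can be estimated by matching, provided the treatments determine how many matches are used. The count $w_j$ then takes the place of both calibration steps of Ai, Huang and Zhang (2018).

Several limitations remain. The proofs use neighbors in a one-dimensional order and do not cover Euclidean nearest neighbors. For Hölder classes, our root-$N$ results without a regression correction require $r\le3$. The case $\alpha+\beta=1/2$ is left open, and we report no simulations.

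## A Appendix

Let $\mathbb P_{\mathbf X}$ and $\mathbb E_{\mathbf X}$ denote conditioning on all covariates. Under $\mathbb P_{\mathbf X}$ the sorted units are independent. We write $g_j=g(X_j)$.

The constant $C$ depends only on the constants in the assumptions and may change from line to line. It does not depend on $M$, $N$ or the covariates. Except in Section A.7, we take $N$ large and put
$$W=\lceil(M+\log N)\log N\rceil=N^{o(1)}.$$

### A.1 Length of a Search

Let $R_i$ be the least $k$ such that the search from $i$ reaches $M$ using only units $i,\dots,i+k-1$. If it never reaches $M$, put $R_i=N-i+1$. Then $I_{ij}=1$ implies $R_i>j-i$.

**Lemma A.1.** *For all $i$ and all $k\ge CM$, $\mathbb P_{\mathbf X}(R_i>k)\le Ce^{-k/C}$. The same bound holds in every stationary model.*

*Proof.* We may assume $i+k-1\le N$, since otherwise the event is empty. The members of a pair have different covariates, so some steps may have negative mean. We therefore look for a stretch on which this does not occur.

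Let $q=c\eta/16$, and consider the disjoint blocks
$$\{j:q^{l+1}k\le j-i<q^lk\},\qquad l=0,1,\dots.$$
The oscillation of $p_0^D$ exceeds $c/2$ on at most $(2[p_0^D]_\alpha/c)^{1/\alpha}$ of them. Choose a block with $l\le C$ on which it does not. Put $m=q^lk\ge k/C$ and $n=\lfloor\eta m/2\rfloor$.

By Hoeffding's inequality, with probability at least $1-2e^{-\eta^2m/2}$, each arm has at least $n$ units with $0\le j-i<m$. Condition on instruments for which this holds. The steps of the walk are then independent.

All but at most $qm+1$ of the first $n$ pairs lie in the chosen block, and each such pair gives a step with mean at least $c/2$. The mean of $S_{in}$ is therefore at least
$$cn/2-2(qm+1)\ge c\eta m/8-3\ge M+c\eta m/16,$$
where the last inequality uses $k\ge CM$. Hoeffding's inequality shows that $S_{in}\ge M$ except with probability $e^{-m/C}$. In that case the walk has visited $M$, so $R_i\le k$. The stationary case is the same argument with zero oscillation. ∎

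Let $I_{ij}^{(m)}$ and $w_j^{(m)}$ be obtained by letting search $i$ see only units $i,\dots,i+m-1$. Then $w_j^{(m)}\le m$, and $w_j^{(m)}$ depends only on units $l$ with $|l-j|<m$.

If $I_{ij}\ne I_{ij}^{(m)}$, then $R_i>\max(m,j-i)$. Minkowski's inequality therefore gives, for $m\ge CM$,
$$\{\mathbb E_{\mathbf X}(w_j-w_j^{(m)})^2\}^{1/2}\le\sum_{k\ge0}\sup_i\mathbb P_{\mathbf X}\{R_i>\max(m,k)\}^{1/2}\le \varepsilon_m:=Cme^{-m/C}. \tag{A.1}$$
This also holds under $\mathbb E_x$. Both $\varepsilon_W$ and $\mathbb P_{\mathbf X}(\max_iR_i>W)$ tend to zero faster than any power of $N$.

### A.2 Moments of the Weights

Call a variable $a_j$ *predictable* if it is determined by the covariates, the instruments, the treatments in the arm opposite to $j$, and the treatments of earlier units in the arm of $j$.

The $l$-th pair of unit $i$ is used exactly when it exists and $S_{in}<M$ for all $n<l$. Hence $I_{ij}$, $w_j$ and their truncations are predictable.

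**Lemma A.2.** *If the $a_j$ are predictable and square integrable, then each $a_j\epsilon_j$ has conditional mean zero and*
$$\mathbb E_{\mathbf X}\Big(\sum_ja_j\epsilon_j\Big)^2\le2\sum_j\mathbb E_{\mathbf X}[a_j^2\sigma^2_{Z_j}(X_j)].$$
*The same holds for finite sums under $\mathbb E_x$.*

*Proof.* Condition on all instruments and on the data of arm $1-z$. By (2.1), the terms with $Z_j=z$, taken in increasing order, are martingale differences. Combine the two arms using $(a+b)^2\le2a^2+2b^2$. ∎

**Lemma A.3.** *In the stationary model at $x$,*
$$\mathbb E_x[w_0|Z_0]=w_0^*,\qquad \operatorname{Var}_x(w_0|Z_0)\le\kappa_M(w_0^*)^2,\qquad \kappa_M=\min\Big\{\frac2\eta-2,\ \frac{C_\eta}{2cM}\Big\}.$$

*Proof.* Condition on $Z_0=z$. Put $K=Mw_0=\sum_{k\ge0}I_{-k,0}$, $\lambda=f_z\delta^D$ and $k_0=M/\lambda$.

*The mean.* The treatments, listed by arm, are independent of the sequence of instruments. Search $-k$ uses unit $0$ exactly when its walk stays below $M$ for as many steps as there are arm-$z$ units among $-k,\dots,-1$.

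Let $S'$ be a walk that at each time takes a step distributed as those of $S$ with probability $f_z$, and otherwise stays still. Let $T'$ be its hitting time of $M$. Then
$$\mathbb P_x(I_{-k,0}=1|Z_0=z)=\mathbb P(T'>k).$$
The walk $S'$ has drift $\lambda$ and no overshoot. Wald's identity gives $\mathbb E_x[K|Z_0=z]=\mathbb ET'=k_0$.

*The first variance bound.* Let $i'<i\le0$. The event $I_{i'0}=1$ implies $R_{i'}>i-i'$. The latter event depends only on units before $i$, so it is independent of $(I_{i0},Z_0)$. Hence
$$\mathbb E_x[K^2|Z_0=z]\le k_0\Big\{1+2\sum_{k\ge1}\mathbb P_x(R_1>k)\Big\}\le2k_0\,\mathbb E_xR_1 .$$

The variable $R_1$ is the larger of the positions of the $T_1$-th units of the two arms. These positions have means $\mathbb E_xT_1/f_0$ and $\mathbb E_xT_1/f_1$, and the smaller is at least $T_1$. Thus
$$\mathbb E_xR_1\le\frac M{\delta^D}\Big(\frac1{f_0}+\frac1{f_1}-1\Big).$$
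It follows that
$$\frac{\operatorname{Var}_x(K|Z_0=z)}{k_0^2}\le\frac2{1-f_z}-2f_z-1\le\frac2\eta-2 .$$
The last step holds because the middle expression increases with $f_z\le1-\eta$, and $\eta\le1/2$.

*The second variance bound.* For $k\le k_0$, apply Hoeffding's maximal inequality to $\mathbb P(T'\le k)$. For $k>k_0$, apply Hoeffding's inequality to $\mathbb P(T'>k)\le\mathbb P(S'_k<M)$. In both cases, for $k\ge1$, the conditional variance of $I_{-k,0}$ is at most $\exp\{-\lambda^2(k-k_0)^2/(2k)\}$. Also $I_{00}=1$.

Summing the standard deviations separately over $k\le2k_0$ and $k>2k_0$ gives, with an absolute constant $C_0$,
$$\frac{\operatorname{Var}_x(K|Z_0=z)^{1/2}}{k_0}\le\frac{C_0}{k_0}\Big(\frac{\sqrt{k_0}}\lambda+\frac1{\lambda^2}\Big)=C_0\Big\{\frac1{\sqrt{M\lambda}}+\frac1{M\lambda}\Big\}.$$
Since $\lambda\ge\eta c$, this proves the second bound when $M\eta c\ge1$. Otherwise the second bound follows from the first after enlarging $C_\eta$. ∎

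We now transfer these moments to the sample. Let $\vartheta=(f_1,p_0^D,p_1^D)$. Put $\omega_j=\max_{|l-j|\le W}\|\vartheta_l-\vartheta_j\|_\infty$ for $W<j\le N-W$, and $\omega_j=1$ otherwise.

Within a residue class modulo $2W+1$ the windows are disjoint. Assumption 3.4 therefore gives $\sum_j\omega_j^{1/\alpha}\le CW$. By Hölder's inequality and $\omega_j\le1$,
$$\sum_j\omega_j\le N^{1-\alpha+o(1)},\qquad\sum_j\omega_j^2\le N^{(1-2\alpha)_++o(1)}. \tag{A.2}$$

For $W<j\le N-W$, the law of $(Z_l,D_l)_{|l-j|<W}$ is within $CW\omega_j$, in total variation, of its law in the stationary model at $X_j$. In that model $w_0$ is independent of $D_0$ given $Z_0$, so Lemma A.3 gives $\mathbb E_x[w_0s_0]=0$ and $\mathbb E_x[w_0s_0D_0]=1$. Using $w_j^{(W)}\le W$ and (A.1), we obtain
$$|\mathbb E_{\mathbf X}[w_js_j]|+|\mathbb E_{\mathbf X}[w_js_jD_j]-1|\le CW^2\omega_j+N^{-2}, \tag{A.3}$$
$$\mathbb E_{\mathbf X}[(w_j-w_j^*)^2\sigma_{Z_j}^2(X_j)]\le\kappa_Mv(X_j)+CW^3\omega_j+N^{-2}. \tag{A.4}$$
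For the remaining $j$ these bounds hold because $\omega_j=1$.

### A.3 The Matching Discrepancy

The next lemma is the finite form of Young's (1936) inequality. We include his argument because we also need it when $\alpha+\beta\le1$.

**Lemma A.4.** *For real sequences $u_1,\dots,u_n$ and $g_1,\dots,g_{n+1}$,*
$$\Big|\sum_{i=1}^nu_i(g_{i+1}-g_i)\Big|\le|u_1||g_{n+1}-g_1|+[u]_\alpha[g]_\beta\sum_{m=1}^{n-1}m^{-\alpha-\beta}.$$

*Proof.* For indices $1=i_0<\dots<i_{m+1}=n+1$, consider $\sum_{l=0}^mu_{i_l}(g_{i_{l+1}}-g_{i_l})$. Deleting an interior index $i_l$ changes this sum by $|u_{i_l}-u_{i_{l-1}}|\,|g_{i_{l+1}}-g_{i_l}|$ in absolute value.

By the arithmetic–geometric mean inequality, the geometric means of these two factors over $l=1,\dots,m$ are at most $m^{-\alpha}[u]_\alpha$ and $m^{-\beta}[g]_\beta$. Some deletion therefore costs at most $m^{-\alpha-\beta}[u]_\alpha[g]_\beta$. Delete the interior indices one at a time. ∎

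For functions $g,h$ of the covariate, define
$$\mathcal R(g,h)=\sum_j\{w_js_j(g_j+h_jD_j)-h_j\}.$$

**Lemma A.5.** *Under Assumptions 3.2–3.4 and 3.6,*
$$\mathbb E_{\mathbf X}\mathcal R(g,h)^2\le N^{(1-2\alpha)_++o(1)}\sum_j(g_j^2+h_j^2). \tag{A.5}$$
*If Assumption 3.5 also holds, then*
$$\mathbb E_{\mathbf X}\mathcal R(\nu,\delta)^2\le N^{(1-2\beta)_++o(1)}+N^{2(1-\alpha-\beta)_++o(1)}. \tag{A.6}$$

*Proof.* By (A.1), we may truncate every search at $W$ units. The summands of $\mathcal R(g,h)$ are then $2W$-dependent and bounded by $CW(|g_j|+|h_j|)$. The variance of their sum is at most $CW^3\sum_j(g_j^2+h_j^2)$. The squared mean is bounded by the right side of (A.5), by (A.2), (A.3) and the Cauchy–Schwarz inequality. This proves (A.5).

For (A.6), note that $\nu$ and $\delta$ are bounded, and group the terms by search. A completed search satisfies
$$\sum_jI_{ij}s_j=0,\qquad\sum_jI_{ij}s_jD_j=M.$$
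Its contribution $M^{-1}\sum_jI_{ij}s_j(\nu_j+\delta_jD_j)-\delta_i$ therefore equals
$$b_i=\frac1M\sum_{k=0}^{W-1}I^{(W)}_{i,i+k}s_{i+k}\{\nu_{i+k}-\nu_i+D_{i+k}(\delta_{i+k}-\delta_i)\}.$$
The last $W$ searches contribute $O(W^2)$ in total. Each other search fails to be completed with probability smaller than any power of $1/N$. It remains to bound $\sum_{i\le N-W}b_i$.

*Variance.* We have $|b_i|\le2W\omega_i'$, where $\omega_i'$ is the larger of the oscillations of $\nu$ and $\delta$ on units $i,\dots,i+W-1$. The argument for (A.2) gives
$$\sum_ib_i^2\le N^{(1-2\beta)_++o(1)}. \tag{A.7}$$
The $b_i$ are $W$-dependent, so the variance of their sum obeys a bound of the same form.

*Mean.* Let $u_{ik}=\mathbb E_{\mathbf X}[I^{(W)}_{i,i+k}s_{i+k}]$. For every $i\le N-W$, this is the expectation of one and the same bounded function of $W$ consecutive values of $(Z,D)$. Comparing product laws in total variation gives
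$$|u_{ik}-u_{i'k}|\le C\sum_{l=0}^{W-1}\|\vartheta_{i+l}-\vartheta_{i'+l}\|_\infty .$$
By Minkowski's inequality, $[u_{\cdot k}]_\alpha\le CW$.

Write $\nu_{i+k}-\nu_i=\sum_{l<k}(\nu_{i+l+1}-\nu_{i+l})$, and apply Lemma A.4 to the sum over $i$ for each pair $(k,l)$. Treat the terms in $\delta$ in the same way, with $D_{i+k}$ inserted in the definition of $u_{ik}$. The result is
$$\Big|\mathbb E_{\mathbf X}\sum_ib_i\Big|\le CW^3\sum_{m\le N}m^{-\alpha-\beta}\le N^{(1-\alpha-\beta)_++o(1)}.\qquad∎$$

### A.4 Proof of Theorem 3.7

By (2.1),
$$N(\hat\tau-\tau)=\sum_j\varphi_{eff,j}+\sum_j(w_j-w_j^*)s_j\epsilon_j+\mathcal R(\nu,\delta). \tag{A.8}$$
By Lemma A.2, (A.2) and (A.4), the second moment of the middle term is at most
$$2\kappa_MN\,\mathbb E[v(X)]+N^{1-\alpha+o(1)}.$$
Together with (A.6), this proves part 1. If $\alpha+\beta>1/2$, then $\mathcal R(\nu,\delta)=o_p(\sqrt N)$. Part 3 follows because $\kappa_M\to0$ as $M\to\infty$.

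For part 2, fix $M$. Put $\zeta_j=w_js_j\epsilon_j$ and $\zeta_j^{(m)}=w_j^{(m)}s_j\epsilon_j$. By Lemma A.2 and (A.1), any sum of $n$ terms satisfies
$$\mathbb E_{\mathbf X}\Big\{\sum_j(\zeta_j-\zeta_j^{(m)})\Big\}^2\le Cn\varepsilon_m^2, \tag{A.9}$$
and the same holds under $\mathbb E_x$.

*Step 1: the stationary variance.* Under $\mathbb E_x$, the sequence $\zeta_j^{(m)}$ is stationary and $2m$-dependent. Let $v_m(x)$ be its long-run variance. By (A.9), the long-run variance $v_\infty(x)$ of $\zeta_j$ exists, and $|v_m^{1/2}-v_\infty^{1/2}|\le C\varepsilon_m$.

The variables $(w_j-w_j^*)s_j\epsilon_j$ and $w_l^*s_l\epsilon_l$ are uncorrelated for all $j,l$. For $l\ne j$, the only factor in their product that involves $(D_j,Y_j)$ is $\epsilon_j$. For $l=j$, use $\mathbb E_x[w_j-w_j^*|Z_j]=0$.

Hence $\Lambda_M$ exists and $v_\infty=v+\Lambda_M$. Lemmas A.2 and A.3 give $0\le\Lambda_M\le2\kappa_Mv$, which proves (3.2).

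*Step 2: the sample variance.* Fix $m$. Let $\mu(x)$ be the bounded vector with entries
$$\mathbb E[\epsilon^k1\{Z=z,D=d\}|X=x],\qquad k\in\{0,1,2\},\quad z,d\in\{0,1\}.$$
Since $\phi$ is injective and Borel, $\mu(X)$ can be approximated in $L^1$ by $G(\phi(X))$ with $G$ Lipschitz. The increments of $\phi(X_j)$ sum to at most one, so
$$\mathbb E\Big[\frac1N\sum_{j<N}\|\mu_{j+1}-\mu_j\|\Big]\le2\,\mathbb E\|\mu(X)-G(\phi(X))\|+\frac{\operatorname{Lip}(G)}N .$$
The left side therefore tends to zero.

For $3m<j\le N-3m$, the quantity $\sum_l\mathbb E_{\mathbf X}[\zeta_j^{(m)}\zeta_l^{(m)}]$ is a fixed polynomial in $(\mu_l)_{|l-j|\le3m}$. It equals $v_m(X_j)$ when all its arguments are set to $\mu_j$. Consequently,
$$\frac1N\operatorname{Var}_{\mathbf X}\Big(\sum_j\zeta_j^{(m)}\Big)\xrightarrow{p}\mathbb E[v_m(X)]. \tag{A.10}$$

*Step 3: normality.* We use the following result of Chen and Shao (2004, Theorem 2.6). For centered $k$-dependent variables whose sum has variance one, $k\ge1$, the Kolmogorov distance of the sum from $N(0,1)$ is at most an absolute constant times $k^2$ times the sum of the third absolute moments.

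The $\zeta_j^{(m)}$ have bounded conditional fourth moments. Hence the conditional characteristic function of $N^{-1/2}\sum_j\zeta_j^{(m)}$ converges in probability to that of $N(0,\mathbb E[v_m(X)])$. If this variance is zero, the conclusion follows directly from (A.10).

The sum $N^{-1/2}\sum_j(\delta_j-\tau)$ depends only on the covariates and obeys the ordinary central limit theorem. Therefore
$$N^{-1/2}\sum_j(\zeta_j^{(m)}+\delta_j-\tau)\xrightarrow{d}N\big(0,\ \mathbb E[v_m(X)]+\operatorname{Var}\delta(X)\big).$$
Let $m\to\infty$, and use (A.8), (A.9) and Step 1. ∎

### A.5 Proofs of Proposition 3.1 and Theorems 3.8 and 3.9

*Proof of Proposition 3.1.* Let $X$ be uniform on $[0,1]$, let $Z$ be an independent fair coin, and let $U$ be constant. For a step function $a(x)\in[1/2,1]$, let $D$ be $Z$ times a Bernoulli variable with mean $a(X)$. Let $Y(0)=0$, and let $Y(1)$ be a conditionally independent Bernoulli variable with mean $1/\{2a(X)\}$. The stated assumptions hold, and $\tau=\mathbb E[1/\{2a(X)\}]$.

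In arm $0$ we always have $(D,Y)=(0,0)$. In arm $1$, the values $(1,1)$, $(1,0)$ and $(0,0)$ have probabilities $1/2$, $a-1/2$ and $1-a$. The stationary mean of $\psi$ is thus a polynomial $P_\psi(a)$ of degree at most $k$.

Only $O_p(1)$ units lack $k$ pairs within their own step of $a$. The ergodic theorem, applied on each step, shows that the average of $\psi$ tends in probability to $\mathbb E[P_\psi(a(X))]$.

Let $a(X)$ take the value $1/2+l/(2k+2)$ with probability $2^{-k}\binom{k+1}l$. Here $l$ ranges over the even integers in $[0,k+1]$ for the first law, and over the odd ones for the second. The difference between the two means of a function of $a(X)$ is a nonzero multiple of its $(k+1)$-th finite difference. This vanishes for $P_\psi$. It does not vanish for $1/(2a)$, whose $(k+1)$-th derivative has constant sign. ∎

*Proof of Theorem 3.8.* Each sign change of $\delta^D$ along $\phi$ requires an increment of at least $2c$, so there are at most $C$ of them. Exchange the labels of $Z$ wherever $\delta^D<0$. The relabeled law satisfies Assumptions 3.2–3.5 and has the same $\delta$, $\nu$ and $\varphi_{eff}$. Theorem 3.7 applies to the infeasible estimator that uses these labels.

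Repeat the proof of Lemma A.1 with $L$ in place of $M$, choosing a block on which both $p_0^D$ and $p_1^D$ oscillate by at most $c/2$. The sign of $\delta^D$ is constant on such a block. It follows that, with probability tending to one, every two-sided search and every relabeled search ends within $W'=\lceil CL\rceil$ units.

Call $i$ good if $i\le N-W'$ and both functions oscillate by at most $c/2$ on units $i,\dots,i+W'-1$. All but $CW'$ units are good.

For good $i$, given the instruments, the steps within this window have means with the sign of $\delta^D(X_i)$ and absolute value at least $c/2$. The probability of reaching the wrong level within the window is at most
$$\sum_{n\le W'}\exp\{-(L+cn/2)^2/(2n)\}\le W'e^{-cL}=o(1/N).$$
Thus, with probability tending to one, the two versions of $\hat\delta_i$ agree at every good unit. The other units contribute $O_p(W'^2)=o_p(\sqrt N)$ to either sum. ∎

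*Proof of Theorem 3.9.* On each half, (A.8) holds with $\mathcal R(\nu-\tilde\nu,\delta-\tilde\delta)$ as its last term. Condition on the other half. By Markov's inequality, the sum of the squared errors of $\tilde\nu$ and $\tilde\delta$ at the sample points is $O_p(N^{1-2\gamma})$.

By (A.5), the last term is $O_p(N^{1/2-\gamma+(1/2-\alpha)_++o(1)})=o_p(\sqrt N)$. The analysis of the first two terms in Section A.4 did not use Assumption 3.5. Those terms are independent across the halves, so averaging gives the result. ∎

### A.6 Proof of Theorem 4.1

Write $\hat\delta_i=\delta_i+\xi_i+e_i$, where $\xi_i=M^{-1}\sum_jI_{ij}s_j\epsilon_j$. With probability tending to one, $e_i=b_i$ for $i\le N-W$ and $|e_i|\le CW$ otherwise. By (A.7), $\sum_ie_i^2\le N^{(1-2\beta)_++o(1)}$ on this event. The same bound holds for the sum of the squared oscillations of $\delta$ over pairs of adjacent batches.

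Both terms of $\hat V$ are sums of squares with multipliers $N^{-1+o(1)}$. By the triangle inequality, we may drop $e_i$ from both terms and drop $\delta_i$ from the first. We may also replace $\hat\tau$ by $\tau$.

Next we pass from sums over searches to sums over matched units. For every $n$,
$$\sum_{i\le n}\xi_i-\sum_{j\le n}\zeta_j=\frac1M\sum_{i\le n<j}I_{ij}s_j\epsilon_j .$$
By Lemmas A.1 and A.2, the second moment of this difference is at most
$$C\sum_{d\ge1}\Big\{\frac1M\sum_{k\ge d}\sup_i\mathbb P_{\mathbf X}(R_i>k)^{1/2}\Big\}^2\le CM=o(\ell).$$
We may therefore replace the batch sums of $\xi_i$ by the batch sums $G_b$ of $\zeta_j$.

Lemma A.2, (A.2) and (A.4) give $\sum_b\mathbb E_{\mathbf X}G_b^2\le CN$. Thus the mean square of $G_b/\ell$ over the batches is $O_p(1/\ell)$. The second term of $\hat V$ is then $N^{-1}\sum_j(\delta_j-\tau)^2+o_p(1)$, which tends to $\operatorname{Var}\delta(X)$.

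It remains to study
$$\frac1{2\ell(J-1)}\sum_b(G_{b+1}-G_b)^2 .$$
For fixed $M$, replace $\zeta_j$ by $\zeta_j^{(m)}$. By (A.9), this changes the square root of the expression by at most $C\varepsilon_m$ in $L^2$.

For fixed $m$ and large $N$, the new $G_b$ are centered and 1-dependent. They satisfy $\mathbb E_{\mathbf X}G_b^4=O(\ell^2)$ and $\mathbb E_{\mathbf X}[G_bG_{b+1}]=O(1)$. The expression therefore has conditional variance $O(1/J)$, and by (A.10) its conditional mean tends to $\mathbb E[v_m(X)]$. Letting $m\to\infty$ proves the first claim.

If $M\to\infty$, replace $\zeta_j$ by $w_j^*s_j\epsilon_j$ instead. The error is negligible by Lemma A.2, (A.2) and (A.4). The new terms are conditionally independent, and the same calculation gives the limit $\mathbb E[v(X)]$. ∎

### A.7 Proof of Theorem 5.1

Given the covariates, $A_j\in\{-1,1\}$ has mean $\delta^D_j$. The variable $B_j-\delta_jA_j$ has mean zero and absolute value at most $2$.

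Let $K_j=\#\{i\le j:\check T_i\ge j\}$, which depends only on $A_1,\dots,A_{j-1}$. Put
$$Q_j=\sum_{l\le j}(1-K_lA_l)=\sum_{i\le j}\Big(1-\sum_{l=i}^{\min(j,\check T_i)}A_l\Big)\ge0 .$$
Summation by parts gives
$$N(\check\tau-\tau)=\sum_jK_j(B_j-\delta_jA_j)+\sum_j(\delta_j-\tau)+\sum_{j<N}Q_j(\delta_{j+1}-\delta_j)-Q_N\delta_N. \tag{A.11}$$

Both $K_j$ and $Q_j$ are nonincreasing in each $A_l$. To bound their moments, we may therefore assume that every $A_l$ has mean $c$.

Let $S_k$ be the corresponding simple random walk and $T$ its hitting time of $1$. This time has exponential tails and mean $1/c$, so $\mathbb E_{\mathbf X}K_j\le1/c$. The independence argument in Lemma A.3 gives
$$\mathbb E_{\mathbf X}K_j^2\le\frac1c\Big\{1+2\sum_{k\ge1}\mathbb P(T>k)\Big\}=\frac{2-c}{c^2}.$$

The process $(1-S_k)^2$ has conditional drift $1-2c(1-S_k)$. Optional stopping gives $-1=c^{-1}-2c\,\mathbb E\sum_{0\le k<T}(1-S_k)$. Hence
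$$\mathbb E_{\mathbf X}Q_j\le\mathbb E\sum_{0\le k<T}(1-S_k)=\frac{1+c}{2c^2}\le\frac1{c^2}.$$

The first sum in (A.11) is a martingale with second moment at most $8N/c^2$. The second has second moment at most $N$. The remaining terms have total expected absolute value at most $(1+[\delta]_1)/c^2$. Since $\sqrt8+c<4$, the upper bound follows.

For the lower bound, let $U$ be Bernoulli with mean $c$, independent of $(X,Z)$, and put $D=ZU$. For $t\in[0,1/2]$, let $Y(0)$ and $Y(1)$ be Bernoulli, with means $(1/2-t,\,1/2)$ when $U=1$ and $(1/2,\,1/2+t)$ when $U=0$. Assumptions 2.1 and 2.2 hold, with $\delta^D\equiv c$ and $\delta\equiv t$.

The law of arm $1$ is free of $t$. In arm $0$, $Y$ is Bernoulli with mean $1/2-ct$. The Kullback–Leibler divergence of the sample law at $t$ from that at $0$ is at most $2Nc^2t^2$. Le Cam's two-point bound with $t=\tfrac14\min\{1,(c\sqrt N)^{-1}\}$ completes the proof. ∎
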